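# Dual Test Scores and Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of choosing $k$ agents with independent random performances so as to maximize the expected output of the team. Sekar, Vojnovic and Yun proved that, under three diminishing-returns conditions, replication test scores are $(1-1/e,4)$-good, and that choosing the $k$ highest scorers is a $1/7.328$-approximation. We give a shorter proof, which improves $4$ to $3.17$ and $7.328$ to $6.01$. The proof passes through an auxiliary score, defined as an infimum over teams. One use of the classical greedy recursion bounds the utility from below and also shows that this score is equivalent to the replication score. The upper bound follows by picking one outcome for each agent and keeping the largest. No tail estimate is needed.

## 1 Introduction

Many selection problems have diminishing returns: a new member adds less to a large group than to a small one. Their common form is

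$$\text{maximize } u(S) \text{ subject to } S\subseteq N,\ |S|=k,$$

where $u$ is a monotone submodular function on a set $N$ of agents.

**Team Selection by Test Scores.** In team selection, $u(S)$ is the expected value of a production function applied to the independent performances of the members of $S$. A test-score algorithm assigns a number to each agent separately and selects the agents with the $k$ largest numbers. The *replication test score* $a_i$ is the utility of $k$ independent copies of agent $i$. The main theorem of Sekar, Vojnovic and Yun [SVY16, Theorem 2] states that, under conditions (S), (M) and (B) recalled below,

$$(1-1/e)\min_{i\in S}a_i\le u(S)\le 4\max_{i\in S}a_i\qquad\text{whenever }|S|=k,$$

and that ranking by these scores is a $(1-1/e)/(5-1/e)$-approximation.

**Summary of Contributions.** We reprove this theorem in full, with better constants. The original proof does most of its work in the upper bound. It introduces a constant agent of prescribed utility $c\max_i a_i$ and conditions on the event that $k-1$ replicas stay below this level. It then estimates that event by Markov's inequality, bounds the contribution of the last replica, and optimizes over $c$.

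We dispense with the prescribed level, and with the four steps that follow it, by working with the *dual test score*

$$b_i=\inf_T\big\{u(T)+k\,[u(T+i)-u(T)]\big\}.$$

If $b_i$ is large, then $i$ is a good addition to *every* team of low utility, which is what the greedy recursion requires. If $b_i$ is small, then $i$ adds little to *some* fixed outcome of low value, which is the situation that (M) and (B) address. Comparing $b_i$ with $a_i$ takes no separate estimate, because $k$ replicas also form a team. As a by-product, ranking by $b_i$ is a $1/4.17$-approximation.

**Related Work.** Test scores for team selection are due to Kleinberg and Raghu [KR15]. The work closest to ours is [SVY16]. Its journal version [SVY21] obtains the same approximation factor under an extended diminishing returns condition, to which our proof also applies (Appendix C). Later papers study budget constraints [LVY23], approximation schemes for the expected maximum [MNPR20], and sketches by discretization [VW22].

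We keep two ideas from the proof in [SVY16]: the greedy recursion of Nemhauser, Wolsey and Fisher [NWF78], and measuring marginal gains against a constant agent. The infimum defining $b_i$ has the form of a standard upper bound on a submodular function, the extension $f^*$ of Calinescu, Chekuri, Pál and Vondrák [CCPV07], who prove a related $1-1/e$ comparison. For best-shot production, $b_i$ is the Rockafellar–Uryasev formula for conditional value-at-risk [RU02], and hence the top-quantile score of [KR15]. In that case our upper bound comes down to the Lai–Robbins bound on an expected maximum [LR76]. What is new here, to our knowledge, is the use of this infimum as a test score for general production functions, and the resulting proof. That proof invokes none of the cited results.

**Outline of the Paper.** Section 2 sets up the model. Section 3 states two lemmas and the theorem, and Section 4 concludes. The entire proof is in Appendices A and B. Appendix C contains remarks on which the proof does not depend.

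## 2 Model and Preliminary Results

### 2.1 Teams and Their Utility

Each agent $i\in N$ has a random performance $X_i\ge0$ with distribution $F_i$. A production function $g$ assigns a non-negative value to each finite unordered list of performances, with $g(\emptyset)=0$.

A *team* is a finite multiset of agents, and $+$ denotes multiset union. All members perform independently, including repeated ones, which we call *replicas*. The utility of a team $T$ is

$$u(T)=\mathbf E[g(X_T)]<\infty,$$

where $X_T$ is the list of its members' performances. We identify a number $w\ge 0$ with the *constant agent* whose performance is always $w$. Thus a list $x$ of numbers is a team, and $u(x)=g(x)$. The marginal gain of agent $i$ is

$$\Delta_i(T)=u(T+i)-u(T).$$

Throughout, $k$ is fixed, $\mathrm{OPT}$ is an optimal subset of $N$ of size $k$, and $\gamma=1-1/e$.

### 2.2 Diminishing Returns

The hypotheses are those of [SVY16].

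- **(S)** $u$ is monotone and submodular: $0\le\Delta_i(T+T')\le\Delta_i(T)$.
- **(M)** For each number $y$, the difference $g(w,y)-g(w)$ is non-increasing in the number $w$.
- **(B)** For each non-empty list $x$ and number $y$, we have $g\big(g^{-1}(g(x)),y\big)\le g(x,y)$, where $g^{-1}(v)=\max\{w\ge0:g(w)\le v\}$.

We read them as they are used in the original proof [SVY16, Appendix D.2]. Condition (S) covers teams that contain replicas and constant agents. The map $g^{-1}$ inverts $g$, so that the number $w=g^{-1}(g(x))$ in (B) satisfies $g(w)=g(x)$. The original theorem is false without this last convention; see Appendix C.

Adding the members of a team $S$ to a team $T$ one at a time, we obtain from (S) that $u(T+S)\le u(T)+u(S)$ and that

$$u(S)\le u(T+S)\le u(T)+\sum_{i\in S}\Delta_i(T).\tag{1}$$

## 3 Approximation Guarantees via Dual Test Scores

### 3.1 Two Test Scores

**Definition 1.** Scores $(s_i)_{i\in N}$ are *$(p,q)$-good* if every $S\subseteq N$ of size $k$ satisfies

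$$p\min_{i\in S}s_i\le u(S)\le q\max_{i\in S}s_i.$$

**Definition 2.** The *replication test score* $a_i$ is the utility of the team of $k$ replicas of $i$. The *dual test score* is

$$b_i=\inf_T\{u(T)+k\Delta_i(T)\},$$

where $T$ ranges over all teams, including the empty one.

Intuitively, agent $i$ closes at least a $1/k$ fraction of the gap between $b_i$ and the utility of any team that it joins. This gives the first lemma.

**Lemma 1.** *Suppose that (S) holds. Every team $S$ of $k$ agents from $N$, with repetitions allowed, satisfies $u(S)\ge\gamma\min_{i\in S}b_i$. Moreover, $\gamma b_i\le a_i\le b_i$ for every $i\in N$.*

In the other direction, a low score is witnessed by a single outcome. Conditions (M) and (B) make the witnesses of different agents comparable, so that the largest one serves for all of them.

**Lemma 2.** *Suppose that (S), (M) and (B) hold. Every non-empty $S\subseteq N$ with $|S|\le k$ satisfies $u(S)\le2\max_{i\in S}b_i$.*

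### 3.2 Submodular Function Maximization

**Theorem 1.** *Suppose that (S), (M) and (B) hold. Then replication test scores are $(\gamma,2/\gamma)$-good. Furthermore, any set $S^*$ of $k$ agents with the largest replication test scores satisfies*

$$u(S^*)\ge\frac{u(\mathrm{OPT})}{1+2/\gamma^2}.$$

Since $2/\gamma<3.17<4$ and $1+2/\gamma^2<6.01<(5-1/e)/(1-1/e)$, this contains both assertions of [SVY16, Theorem 2]. Ranking by the dual scores themselves saves a factor of $\gamma$ in the upper bound.

**Corollary 1.** *Under the same conditions, dual test scores are $(\gamma,2)$-good. Selecting $k$ agents with the largest dual scores is a $1/(1+2/\gamma)$-approximation, where $1+2/\gamma<4.17$.*

## 4 Conclusion

Replication test scores work because they lie within a factor $1-1/e$ of the dual test scores, which control team utility almost by definition. Both constants in the sketch by dual scores are asymptotically tight (Appendix C). We do not know the best upper constant for replication scores. It would also be interesting to use dual scores for assignment to several projects, a separate problem in [SVY16] that we have not treated.

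## A Proof of Lemmas

### A.1 Proof of Lemma 1

Let $b=\min_{i\in S}b_i$, and build $S$ from the empty team one member at a time. By Definition 2, adding $i\in S$ to the current team $T$ gains $\Delta_i(T)\ge(b-u(T))/k$. Equivalently,

$$b-u(T+i)\le(1-1/k)\,(b-u(T)).$$

After $k$ steps, $b-u(S)\le(1-1/k)^k\,b\le b/e$, so $u(S)\ge\gamma b$.

Now let $S$ consist of $k$ replicas of $i$. The bound just proved reads $a_i\ge\gamma b_i$. Inequality (1) reads $a_i\le u(T)+k\Delta_i(T)$ for every $T$, that is, $a_i\le b_i$. ∎

### A.2 Proof of Lemma 2

Fix any $\beta>\max_{i\in S}b_i$. For each $i\in S$, some team $T$ has $u(T)+k\Delta_i(T)<\beta$. By independence, the left side is the average of $g(x)+k\Delta_i(x)$ over the outcomes $x$ of $X_T$. Some outcome $x_i$ therefore has $g(x_i)+k\Delta_i(x_i)<\beta$. Both terms are non-negative, so

$$g(x_i)<\beta\qquad\text{and}\qquad\Delta_i(x_i)<\beta/k.$$

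For each non-empty $x_i$ put $w_i=g^{-1}(g(x_i))$, and let $z$ be the largest of these numbers (or the empty team if there are none). Then $g(z)<\beta$. Taking expectations in (M) and (B) with $y=X_i$ gives, respectively,

$$\Delta_i(z)\le\Delta_i(w_i)\le\Delta_i(x_i).$$

If $x_i$ is empty, $\Delta_i(z)\le\Delta_i(x_i)$ holds by (S). Hence, by (1),

$$u(S)\le g(z)+\sum_{i\in S}\Delta_i(z)<\beta+k\cdot\frac\beta k=2\beta.$$

Let $\beta$ decrease to $\max_{i\in S}b_i$. ∎

## B Proof of Theorem 1 and Corollary 1

For $S\subseteq N$ of size $k$, the two lemmas give

$$\gamma\min_{i\in S}a_i\ \le\ \gamma\min_{i\in S}b_i\ \le\ u(S)\ \le\ 2\max_{i\in S}b_i\ \le\ \frac2\gamma\max_{i\in S}a_i.\tag{2}$$

This proves both claims about good scores. The upper bounds in (2) also hold for smaller non-empty sets.

Let $a=\min_{i\in S^*}a_i$. The set $\mathrm{OPT}\setminus S^*$ has at most $k$ members, each of score at most $a$. Using (S) and then the two ends of (2),

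$$u(\mathrm{OPT})\le u(S^*)+u(\mathrm{OPT}\setminus S^*)\le u(S^*)+\frac{2a}\gamma\le\Big(1+\frac2{\gamma^2}\Big)u(S^*).$$

For selection by dual scores, the same line with the two inner inequalities of (2) gives the factor $1+2/\gamma$. ∎

## C Remarks on the Scores and the Conditions

**A one-dimensional formula.** Appendix A.2 shows that, under (S) and (B), the infimum defining $b_i$ can be restricted to the empty team and single constant agents. Thus

$$b_i=\min\Big\{k\,\mathbf E[g(X_i)],\ \inf_{w\ge0}\big(g(w)+k\,\mathbf E[g(w,X_i)-g(w)]\big)\Big\}.$$

This depends only on $g$, $k$ and $F_i$, as a test score should.

**Tightness for dual scores.** For best-shot production, $g=\max$, the formula becomes $b_i=\inf_{w\ge0}\{w+k\,\mathbf E(X_i-w)^+\}$. Every agent in the following two teams has $b_i=1$.

- A team of $k$ Bernoulli agents of mean $1/k$ has utility $1-(1-1/k)^k$.
- Take the constant agent $1$ together with $k-1$ agents who perform $L\ge1$ with probability $1/(kL)$ and $0$ otherwise. The utility tends to $2-1/k$ as $L\to\infty$.

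**Extended diminishing returns.** In [SVY21], conditions (M) and (B) are replaced by the following: for each value $v$ of $g$, there is a list $z$ with $g(z)=v$ such that $g(z,y)-g(z)\le g(x,y)-g(x)$ for all $y$ and all $x$ with $g(x)\le v$. Under this condition, take $z$ in Appendix A.2 to be the list associated with $v=\max_{i\in S}g(x_i)$. The rest of the proof is unchanged.

**Why $g^{-1}$ must invert $g$.** For a non-empty list $x$, let $m(x)$ be its largest entry, and let $c(x)$ be its number of entries with each value counted at most twice. For $k\ge9$, define

$$g(x)=\begin{cases}\min\{c(x),k\}&\text{if }m(x)\le1,\\ k\,m(x)&\text{if }m(x)>1.\end{cases}$$

We can write $g=\min\{c+k\mathbf 1[m>1],\,k\}+k(m-1)^+$. This is a sum of monotone submodular functions, so (S) holds.

For $w\le1$, the difference $g(w,y)-g(w)$ equals $1$ if $y\le1$ and $ky-1$ otherwise. For $w>1$ it equals $k(y-w)^+$. Hence (M) holds.

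Finally, $g^{-1}(g(x))=\max\{1,m(x)\}$. The inequality in (B) reads $2\le g(x,y)$ when all entries are at most $1$, and it is an equality otherwise.

Only the identity $g(g^{-1}(g(x)))=g(x)$ fails. Yet $k$ constant agents with distinct values in $[0,1]$ have $a_i=2$ and joint utility $k>4\max_i a_i$. The convention in Section 2.2 is therefore needed for the original theorem as well as for ours.
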